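# The Exact Aggregation Set of Sufficiently Many Doubling Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk can be split into shares with prescribed distributions only if it obeys the Range-Value-at-Risk inequality of Embrechts, Liu and Wang. We prove exact converses. To each bounded distribution we attach a thickness $\theta\in[0,1/2]$, which measures how far its averaged quantiles stay from the ends of their ranges. Suppose that the marginals are bounded and that, on every range of levels, the thickness-weighted sum of their spreads is at least 25 times the largest spread. Then subadditivity of Expected Shortfall and equality of means are the only constraints on the distribution of the sum. For $n\ge2$ copies of an integrable distribution, this description holds if $n\theta\ge25$ and fails if $n\theta<1$, where $\theta=0$ for unbounded laws. A non-degenerate distribution therefore admits it for some $n$ if and only if it is a doubling measure on a compact interval. For Pareto-type losses with tail exponent above one, under von Mises conditions at both ends, we characterize the averages of finitely many copies. The key step is a joint mixability theorem for bounded risks that requires no density, symmetry or monotonicity.

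## 1 Introduction

### 1.1 Feasible allocations and quantile inequalities

Agents with law-invariant risk measures care only about the distributions of their shares. Every risk sharing problem among them thus rests on a feasibility question: can the total risk be written as $X_1+\dots+X_n$ with $X_i\sim F_i$? Read in the opposite direction, this is risk aggregation under dependence uncertainty. Both problems ask for the *aggregation set*, the set of all laws of such sums.

Embrechts, Liu and Wang (2018) solved risk sharing for Range-Value-at-Risk (RVaR) through an inequality between the averaged quantiles of a sum and those of its summands. Its extreme cases concern Value-at-Risk (VaR) and Expected Shortfall (ES). The inequality gives necessary conditions for feasibility, and we ask when conditions of this kind are sufficient.

Describing the aggregation set is Open Problem 12 of Wang (2015). To our knowledge, the only continuous marginals for which it has been described explicitly are the standard uniform ones.

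### 1.2 Contribution and structure of the paper

Section 2 fixes notation. Section 3 introduces thickness and shows that bounded risks can be coupled to have a constant sum once their thickness-weighted spreads are large enough (Theorem 1).

Section 4 contains the main result. If a similar condition holds on every range of levels, then the ES inequalities describe the entire aggregation set (Theorem 2). The marginals may differ and may be singular. For identical marginals we determine exactly which distributions admit this description, and we find the required number of risks within a universal factor (Theorem 3).

Section 5 treats unbounded risks under von Mises conditions. It gives a sufficient condition for a law to be an average of finitely many copies of the risk. The condition is also necessary for Pareto-type losses with a regular lower end (Theorem 4).

Section 6 discusses consequences and limitations. The theorems are proved in Section 7, and the remaining statements in the Appendices.

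### 1.3 Related literature

Aggregation sets were studied systematically by Bernard et al. (2014). Mao and Wang (2015) showed that, after normalization, they approach a convex-order set as $n\to\infty$. Mao, Wang and Wang (2019) proved equality with that set for $n\ge3$ standard uniform marginals and showed that it fails for $n=2$. See Chaudhary and Khandelwal (2026) for the two-uniform case. In a different setting, Kalton and Sukochev (2008) used inequalities of RVaR type to describe convex hulls of solid rearrangement orbits up to a factor $1-\varepsilon$.

Whether the aggregation set contains a point mass is the problem of joint mixability. It is solved for densities that are monotone in a common direction (Wang and Wang (2011, 2016)). For identical marginals, a density bounded below suffices when $n$ is large (Puccetti et al. (2013)). The bounds of Blanchet et al. (2025) and Liu et al. (2025) build on the RVaR inequality. They concern individual risk measures, and for $n\ge3$ their sharpness rests mainly on monotone densities or mutual exclusivity.

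Three ideas in our proofs have precedents.

- Passing from scale to scale under a thickness condition follows the work of Newhouse (1979) and Astels (2000) on sums of Cantor sets. Those results produce one representation of a number, whereas we must reproduce entire marginal distributions.
- Rounding through a random vertex of a polytope is the cube method of Deville and Tillé (2004).
- Our reduction to two-point laws is in the spirit of Mao, Wang and Wang (2019) and of the bi-pooling results of Kleiner et al. (2021) and Arieli et al. (2023).

## 2 Risk measures, aggregation sets, and basic terminology

We work on an atomless probability space, and positive values are losses. For $X\sim F$ and $u\in(0,1)$, write
$$q_F(u)=\mathrm{VaR}_u(X)=\inf\{x:F(x)\ge1-u\}.$$
This function is non-increasing. For integrable $X$, $\alpha\ge0$, $\beta>0$ and $\alpha+\beta\le1$, set
$$\mathrm{RVaR}_{\alpha,\beta}(X)=\frac1\beta\int_\alpha^{\alpha+\beta}q_F(u)\,du,\qquad \mathrm{ES}_\beta=\mathrm{RVaR}_{0,\beta}.$$
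We apply law-invariant functionals to distributions as well as to random variables. Theorem 1 of Embrechts, Liu and Wang (2018) gives, for $\sum_i\alpha_i+\beta\le1$,
$$\mathrm{RVaR}_{\sum_i\alpha_i,\beta}\Big(\sum_{i=1}^nX_i\Big)\le\sum_{i=1}^n\mathrm{RVaR}_{\alpha_i,\beta}(X_i).\tag{1}$$

For integrable $F_1,\dots,F_n$, let $\mathcal D(F_1,\dots,F_n)$ be the aggregation set. Let $\mathcal C(F_1,\dots,F_n)$ be the set of integrable $G$ such that
$$\mathrm{ES}_\beta(G)\le\sum_{i=1}^n\mathrm{ES}_\beta(F_i)\quad\text{for all }\beta\in(0,1],\text{ with equality at }\beta=1.\tag{2}$$
The case $\alpha_1=\dots=\alpha_n=0$ of (1) gives $\mathcal D\subseteq\mathcal C$. For $n$ copies of $F$ we write $\mathcal D_n(F)$ and $\mathcal C_n(F)$. The relation $G\in\mathcal C_1(F)$ is the convex order $G\le_{\rm cx}F$. The marginals are *jointly mixable* if $\mathcal D$ contains a point mass.

We use two elementary facts. First, $\mathcal D$ is weakly closed, because the couplings of fixed marginals form a weakly compact set. Second, couplings can be mixed: if $G^k\in\mathcal D(F_1^k,\dots,F_n^k)$ and $(p_k)$ are probability weights, then
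$$\sum_kp_kG^k\in\mathcal D\Big(\sum_kp_kF_1^k,\dots,\sum_kp_kF_n^k\Big).\tag{3}$$

A *range* is an interval $J=(s,t)$ with $0\le s<t\le1$. Let $F_J$ be the law of $q_F(U)$ for $U$ uniform on $J$. Its mean and its *spread* are
$$m_F(J)=\mathrm{RVaR}_{s,t-s}(F),\qquad \ell_F(J)=q_F(s+)-q_F(t-).$$
For $F=F_i$ we write $q_i$, $m_i$, $\ell_i$ and $F_{i,J}$.

## 3 Thickness and joint mixability

An RVaR lies between the VaRs at the two ends of its range. Thickness records how close to them it can come.

**Definition 1.** The *thickness* $\theta(F)$ of a bounded distribution $F$ is the largest $\theta\in[0,1/2]$ such that
$$q_F(t-)+\theta\,\ell_F(J)\le m_F(J)\le q_F(s+)-\theta\,\ell_F(J)\quad\text{for all ranges }J=(s,t).$$
For unbounded $F$ we put $\theta(F)=0$. We abbreviate $\theta(F_i)$ by $\theta_i$.

Call $F$ *doubling* if it is atomless, its support is a compact interval, and there is $c>0$ such that both halves of every subinterval $Q$ of the support have mass at least $cF(Q)$.

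**Proposition 1.**

(i) A non-degenerate $F$ has $\theta(F)>0$ if and only if it is doubling.

(ii) If $F$ has a density on an interval, with supremum at most $R$ times its infimum there, then $\theta(F)\ge1/(1+\sqrt R)$.

Beta and triangular distributions are doubling. So is every distribution with a continuous positive density on a compact interval. Singular doubling distributions also exist (Beurling and Ahlfors (1956)).

**Theorem 1.** Let $F_1,\dots,F_n$ be bounded distributions, and put $\ell_i=\ell_i((0,1))$. If
$$\sum_{i=1}^n\theta_i\ell_i\ge13\max_i\ell_i,$$
then $F_1,\dots,F_n$ are jointly mixable.

Some of the marginals may have thickness zero. Apart from their spreads, these are unrestricted.

## 4 Feasible allocations

### 4.1 The aggregation set

**Theorem 2.** Let $F_1,\dots,F_n$ be bounded distributions such that
$$\sum_{i=1}^n\theta_i\,\ell_i(J)\ge25\max_i\ell_i(J)\quad\text{for every range }J.\tag{4}$$
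Then $\mathcal D(F_1,\dots,F_n)=\mathcal C(F_1,\dots,F_n)$.

Under (4), the ES cases of (1) and equality of means imply every other constraint on the law of the sum. In terms of risk sharing, the theorem reads as follows.

**Corollary 1.** Let $F_1,\dots,F_n$ be bounded and satisfy (4). Let $X\sim G$ be integrable, and suppose that some uniform random variable is independent of $X$. There is an allocation $X=X_1+\dots+X_n$ with $X_i\sim F_i$ if and only if (2) holds.

**Example 1.** Condition (4) holds in each of the following cases.

(a) $F_i$ is the law of $c_iZ$, where $c_i>0$, $Z\sim F$ is doubling, and $\theta(F)\sum_ic_i\ge25\max_ic_i$.

(b) Each $F_i$ has a density on an interval with values in $[a,Ra]$, and $n\ge25R(1+\sqrt R)$. Indeed, $|J|/(Ra)\le\ell_i(J)\le|J|/a$, and Proposition 1(ii) applies.

### 4.2 The role of thickness

A condition of the form (4) cannot be avoided.

**Proposition 2.** Let $F_1,\dots,F_n$ be integrable, with $\mathcal D(F_1,\dots,F_n)=\mathcal C(F_1,\dots,F_n)$. Then every $F_i$ is bounded, and for every range $J=(s,t)$,
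$$\max_i\ell_i(J)\le\min\Big\{\sum_i\big(m_i(J)-q_i(t-)\big),\ \sum_i\big(q_i(s+)-m_i(J)\big)\Big\}.$$

For identical marginals, this necessary condition and the sufficient condition (4) differ only by a constant.

**Theorem 3.** Let $F$ be integrable and $n\ge2$.

(i) If $n\theta(F)\ge25$, then $\mathcal D_n(F)=\mathcal C_n(F)$.

(ii) If $\mathcal D_n(F)=\mathcal C_n(F)$, then $n\theta(F)\ge1$.

Consequently, for non-degenerate $F$ the following are equivalent: equality holds for some $n\ge2$; equality holds for all large $n$; $F$ is doubling.

**Remark 1.** For a density with ratio $R$, it suffices that $n\ge25(1+\sqrt R)$. The order $\sqrt R$ is optimal. To see this, let $x_0=1/(1+\sqrt R)$ and take the density proportional to $R$ on $[0,x_0]$ and to $1$ on $(x_0,1]$. Its mean is $x_0$, so (ii) requires $n\ge1+\sqrt R$.

## 5 Unbounded risks

By Proposition 2, the ES inequalities never suffice for unbounded marginals. We now ask which laws are averages of *some* finite number of copies of $F$. We assume a von Mises condition at both ends.

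**(V)** The support of $F$ is an interval, in whose interior $F$ has a continuous positive density. With $r=-q_F'$, the functions $r(u)$ and $r(1-u)$ are regularly varying as $u\downarrow0$, with indices $-1-\xi_+$ and $-1-\xi_-$, where $\xi_+,\xi_-<1$.

Such an $F$ is integrable. The normal, lognormal, gamma and Weibull laws satisfy (V), as do the Student and Pareto laws with finite mean. A negative $\xi_\pm$ corresponds to a finite endpoint with power-type behaviour.

For $X\sim F$ and a random variable $Y$, consider two tail conditions.

**(T₊)** For some $\lambda\ge1$, $\mathrm{VaR}_\alpha(Y)\ge\mathrm{VaR}_{\lambda\alpha}(X)$ for all small $\alpha>0$.

**(T₋)** The same holds for $-Y$ and $-X$.

**Theorem 4.** Let $X\sim F$, where $F$ satisfies (V), and let $Y$ be integrable.

(i) Suppose that $Y\le_{\rm cx}X$, that (T₊) holds if $\xi_+\ge0$, and that (T₋) holds if $\xi_-\ge0$. Then for every sufficiently large $n$ there are $X_1,\dots,X_n\sim F$ whose average has the law of $Y$.

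(ii) If $\xi_-<0<\xi_+$, then the conditions in (i) are also necessary for such a representation with any $n$.

For a Pareto distribution with finite mean, the averages of finitely many copies are therefore exactly the laws that are smaller in convex order and satisfy (T₊).

## 6 Summary and discussions

### 6.1 Summary of main results

The two extreme cases of (1) play different roles. The ES case describes the aggregation set under (4). The VaR case, applied to $X_1=S-X_2-\dots-X_n$, says that one large share cannot be hidden unless the other shares have room to offset it. This is the obstruction behind Proposition 2 and Theorem 4(ii). For identical marginals, Theorem 3 shows that excluding it with a fixed margin excludes all other obstructions to (2) being sufficient.

### 6.2 Implications for risk bounds

Under (4), optimizing any law-invariant functional of the sum over all dependence structures becomes a one-dimensional problem with the constraints (2). Distortion risk measures then have closed forms.

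Let $h$ be continuous and non-decreasing on $[0,1]$, with $h(0)=0$ and $h(1)=1$, and put $\rho_h(F)=\int_0^1q_F\,dh$. Let $h^*$ be the least concave majorant of $h$, and $h_*$ its greatest convex minorant.

**Corollary 2.** For bounded $F_1,\dots,F_n$ satisfying (4),
$$\max_{G\in\mathcal D}\rho_h(G)=\sum_i\rho_{h^*}(F_i),\qquad\min_{G\in\mathcal D}\rho_h(G)=\sum_i\rho_{h_*}(F_i).$$

For example, the worst-case $\mathrm{RVaR}_{\alpha,\beta}$ equals $\sum_i\mathrm{ES}_{\alpha+\beta}(F_i)$. Wang, Bignozzi and Tsanakas (2015) obtained the concave envelope as a limit for large homogeneous portfolios. Here it is attained in finite heterogeneous ones.

### 6.3 What remains open

We have not determined the best constant in Theorem 3(i). It cannot be 1, as two uniform marginals show. For unbounded marginals we do not describe $\mathcal D_n(F)$ at a fixed $n$. When some $\xi_\pm=0$, or both tails are heavy, Theorem 4 gives only a sufficient condition.

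## 7 Proofs of main results

For a bounded distribution $\nu$ with distribution function $H$, and independent $Z,Z'\sim\nu$, put
$$\varphi(\nu)=\tfrac12E|Z-Z'|=\int H(x)(1-H(x))\,dx.$$
Write $\nu|Q$ for the conditional law on an interval $Q$, and $|Q|$ for the length of $Q$.

**Lemma 1.** For $i=1,\dots,n$, let $\nu_i$ be a distribution on a compact interval $I_i$ of length $\ell_i$, and let $\gamma_i\ge0$. Suppose that $\varphi(\nu_i|Q)\ge\gamma_i|Q|$ for every subinterval $Q\subseteq I_i$ with $\nu_i(Q)>0$, and that
$$\sum_{j\ne i}\gamma_j\ell_j\ge4\ell_i\quad\text{for all }i.\tag{5}$$
Then $\nu_1,\dots,\nu_n$ are jointly mixable.

*Proof.* Discard the indices with $\ell_i=0$. The *cells of generation* $k$ are the $2^k$ equal subintervals of $I_i$, half-open except for the last. Only cells of positive mass will occur.

We omit the index $i$ when it is fixed. For a cell $Q$, let $m(Q)$ be the mean of $\nu|Q$, and set
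$$\varphi(Q)=\varphi(\nu|Q),\qquad\sigma(Q)=\varphi(Q)-\gamma|Q|\ge0,\qquad\tau(Q)=\sigma(Q)+\tfrac12\gamma|Q|.$$
If $z$ is an endpoint of $Q$, the triangle inequality through $z$ gives
$$\varphi(Q)\le|m(Q)-z|.\tag{6}$$
Hence every point within $\varphi(Q)$ of $m(Q)$ lies in the closure $\bar Q$.

*Step 1: splitting one cell.* Let $y=m(Q)+\Delta$ with $|\Delta|\le\tau(Q)$. We construct a random pair $(Q',y')$ with at most two outcomes, where $Q'$ is a half of $Q$, such that:

- (A) $Ey'=y$ and $|y'-m(Q')|\le\sigma(Q')$;
- (B) for each half $P$ of positive mass, both $\mathbb P(Q'=P)-\nu(P)/\nu(Q)$ and $E[(y'-m(P))\mathbf 1_{\{Q'=P\}}]$ are constant multiples of $\Delta$.

Let $Q^0$ and $Q^1$ be the halves, with conditional masses $p\le1/2$ and $1-p$. If $p=0$, take $(Q',y')=(Q^1,y)$. This works because $m(Q^1)=m(Q)$ and $\sigma(Q^1)=\tau(Q)$.

Now let $p>0$, and put $d=m(Q^0)-m(Q^1)\neq0$. Applying (6) at the midpoint of $Q$ gives $\varphi(Q^0)+\varphi(Q^1)\le|d|$. Since $(1-p)^2=p^2+(1-2p)$,
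$$\varphi(Q)=p^2\varphi(Q^0)+(1-p)^2\varphi(Q^1)+p(1-p)|d|\le p|d|+(1-2p)\varphi(Q^1).$$
Subtracting $\gamma|Q|/2=\gamma|Q^1|$, we obtain
$$\tau(Q)\le T:=p|d|+(1-2p)\sigma(Q^1).$$
Put $\delta=\Delta/T\in[-1,1]$ and $\pi=p(1+\delta\operatorname{sgn}d)\in[0,2p]$. With probability $\pi$, take $(Q^0,m(Q^0))$. With probability $1-\pi$, take
$$\Big(Q^1,\ m(Q^1)+\delta\,\frac{1-2p}{1-\pi}\,\sigma(Q^1)\Big).$$
If $\pi=1$, then $p=1/2$, and the fraction is read as $0$. We have $Ey'=m(Q)+\delta T=y$ and $1-\pi\ge1-2p$, which gives (A). Property (B) is immediate from the formulas.

*Step 2: splitting all cells together.* For every $k$ we construct a random state $(Q_i,y_i)_{i\le n}$, taking finitely many values, in which each $Q_i$ is a cell of generation $k$ and:

- (a) $\mathbb P(Q_i=Q)=\nu_i(Q)$ and $E[(y_i-m(Q))\mathbf 1_{\{Q_i=Q\}}]=0$ for each such cell $Q$;
- (b) $|y_i-m(Q_i)|\le\tau(Q_i)$;
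- (c) $\sum_iy_i=\mu$, where $\mu$ is the sum of the means of the $\nu_i$.

For $k=0$, take $Q_i=I_i$ and $y_i=m(I_i)$.

Condition on a state of generation $k$. Step 1 gives each index $i$ two outcomes, with positions $y_i^0,y_i^1\in\bar Q_i$ and probabilities $\pi_i,1-\pi_i$. An impossible outcome may be given any position in $\bar Q_i$. By (A) and (c), the vector $(\pi_i)$ lies in the polytope
$$\Big\{z\in[0,1]^n:\ \sum_i\big(z_iy_i^0+(1-z_i)y_i^1\big)=\mu\Big\}.$$
Choose a random vertex $Z$ of this polytope with mean $(\pi_i)$. There is only one equation, so a vertex has at most one coordinate in $(0,1)$.

Given $Z$, let index $i$ take outcome $0$ with probability $Z_i$, and outcome $1$ otherwise. Call the result $(Q_i',y_i')$. Given the old state, this pair has exactly the law from Step 1. Hence (B) and (a) show that the new pairs satisfy (a).

If $Z$ has no fractional coordinate, then (b) and (c) hold as well. Otherwise let $i$ be the fractional index, and put $e=\sum_jy_j'-\mu$. Given the old state and $Z$, only index $i$ is still random. So $e$ has conditional mean zero, and $|e|\le2^{-k}\ell_i$. For each $j\ne i$, subtract from $y_j'$ the amount
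$$e_j=e\,\frac{\gamma_j\ell_j}{\sum_{l\ne i}\gamma_l\ell_l}.$$
This restores (c). By (5),
$$|e_j|\le\tfrac14\,2^{-k}\gamma_j\ell_j=\tfrac12\gamma_j|Q_j'|=\tau(Q_j')-\sigma(Q_j'),$$
so (b) follows from (A). Finally, the old state and $Z$ determine $Q_j'$, and given them $e_j$ has mean zero. The correction therefore preserves (a).

*Step 3: the limit.* Given a state of generation $k$, draw $X_i$ from $\nu_i|Q_i$. By (a), $X_i\sim\nu_i$. By (b) and (6), $y_i\in\bar Q_i$, so
$$\Big|\sum_iX_i-\mu\Big|\le2^{-k}\sum_i\ell_i.$$
Let $k\to\infty$ and use that $\mathcal D$ is closed. ∎

**Lemma 2.** Let $F_1,\dots,F_n$ be bounded. Let $V$ have a density on a range $J$, with supremum at most $R$ times its infimum there. If
$$\sum_i\theta_i\ell_i(J)\ge(12R+1)\max_i\ell_i(J),$$
then the laws $\nu_i$ of $q_i(V)$ are jointly mixable.

*Proof.* We first show that every bounded $F$ satisfies
$$\varphi(F)\ge\tfrac13\,\theta(F)\,\ell_F((0,1)).\tag{7}$$
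By Definition 1, $m_F((0,v))-m_F((v,1))\ge\theta(F)\ell_F((0,1))$ for every $v\in(0,1)$. Now (7) follows from
$$\varphi(F)=\int_0^1(1-2u)q_F(u)\,du=2\int_0^1v(1-v)\big[m_F((0,v))-m_F((v,1))\big]\,dv.$$

Write $J=(s,t)$. We apply Lemma 1 with $I_i=[q_i(t-),q_i(s+)]$ and $\gamma_i=\theta_i/(3R)$. Condition (5) follows from the hypothesis, because $\theta_i\le1$. The condition on $\varphi$ is trivial if $\theta_i=0$ or $F_i$ is degenerate.

In the remaining case, $q_i$ is continuous and strictly decreasing by Proposition 1. For a subinterval $Q\subseteq I_i$ of positive mass, $F_i|Q$ is then of the form $F_{i,J'}$, with spread $|Q|$ and thickness at least $\theta_i$. Let $H$ and $\tilde H$ be the distribution functions of $F_i|Q$ and $\nu_i|Q$. At each point,
$$\tilde H=\frac{aH}{aH+b(1-H)}$$
for some $a,b>0$ with $1/R\le a/b\le R$. Thus $\tilde H(1-\tilde H)\ge H(1-H)/R$, and (7) gives $\varphi(\nu_i|Q)\ge\gamma_i|Q|$. ∎

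**Proof of Theorem 1.** Apply Lemma 2 with $J=(0,1)$ and $R=1$. ∎

**Proof of Theorem 2.** Put $q=\sum_iq_i$ and $K(u)=\int_0^uq$. Then $K$ is concave, and $G\in\mathcal C$ means that $\int_0^uq_G\le K(u)$ for all $u$, with equality at $u=1$.

Averaging $q_G$ over $N$ equal ranges gives finitely supported members of $\mathcal C$ that converge weakly to $G$. Since $\mathcal D$ is closed, we may assume that $G$ has atoms $y_1>\dots>y_k$ with positive masses $p_1,\dots,p_k$.

We use induction on $k$, for all tuples satisfying (4) at once. Note that $(F_{1,J},\dots,F_{n,J})$ inherits (4), because $\theta(F_{i,J})\ge\theta_i$.

*Case $k=1$.* This is Theorem 1.

*Case $k=2$.* Changing the signs of all risks if necessary, assume $p:=p_1\le1/2$. We have $pK(1)\le py_1\le K(p)$. Consider the following path of weights on $(0,1)$:
$$w=\mathbf 1_{(0,p-x]}+\tfrac12\mathbf 1_{(p-x,p+x]},\quad 0\le x\le p,\qquad\text{followed by}\qquad w=\tfrac pb\,\mathbf 1_{(0,b]},\quad 2p\le b\le1.$$
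Along the path $\int w=p$, while $\int wq$ moves continuously from $K(p)$ to $pK(1)$. Choose $w$ with $\int wq=py_1$. Then $\int(1-w)q=(1-p)y_2$.

Each of $w$ and $1-w$ is supported on a range, on which it varies by a factor of at most 2. Let $V_1$ and $V_2$ have densities $w/p$ and $(1-w)/(1-p)$. By (4) and Lemma 2 with $R=2$, the laws of $q_1(V_j),\dots,q_n(V_j)$ can be coupled to have a constant sum. That constant is $Eq(V_j)=y_j$. Mixing the two couplings by (3) gives $G\in\mathcal D$.

*Case $k\ge3$.* Keep the atoms fixed and let the masses vary. Put $P_j=p_1+\dots+p_j$. Since $K$ is concave, membership in $\mathcal C$ is equivalent to
$$p_j\ge0\ \ (j\le k),\qquad P_k=1,\qquad\sum_{l\le k}p_ly_l=K(1),\qquad\sum_{l\le j}p_ly_l\le K(P_j)\ \ (j<k).$$
These conditions define a compact convex subset of an affine space of dimension $k-2\ge1$. A line in that space through the given mass vector meets the set in a segment, possibly a point. By (3), it suffices to treat the endpoints of this segment.

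At an endpoint, one of the inequalities is an equality. If a mass vanishes, the induction hypothesis applies. Otherwise $\sum_{l\le j}p_ly_l=K(P_j)$ for some $j<k$, with $0<P_j<1$. The conditional law on the first $j$ atoms then belongs to $\mathcal C(F_{1,J},\dots,F_{n,J})$ for $J=(0,P_j)$. The conditional law on the other atoms belongs to the corresponding set for $J=(P_j,1)$. Both laws have fewer than $k$ atoms, so the induction hypothesis and (3) complete the proof. ∎

**Proof of Theorem 3.** For identical marginals, $n\theta(F)\ge25$ implies boundedness and (4), which gives (i). Proposition 2 says that $F$ is bounded and that Definition 1 holds with $\theta=1/n$, which gives (ii). The last statement follows from Proposition 1(i). ∎

**Proof of Theorem 4.** We use three standard facts about a function $r$ that is regularly varying at $0$ with index $-1-\xi$ (Bingham et al. (1987), Section 1.5).

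- *Uniform convergence:* as $t\downarrow0$, $r(tz)/r(t)\to z^{-1-\xi}$ uniformly for $z$ in compact subsets of $(0,\infty)$.
- *Potter's bound:* for each $\eta>0$ and all small $t$, this ratio is at most $2z^{-1-\xi-\eta}$ on $(0,1]$.
- *Karamata's theorem:* $tr(t)/|\xi|$ is asymptotic to $\int_0^tr$ if $\xi<0$, and to $\int_t^{1/2}r$ if $\xi>0$.

(i) Let $G$ be the law of $Y$. Put $q=q_F$, $K(u)=\int_0^uq$ and $L(u)=\int_0^uq_G$. Then $L\le K$, with equality at $0$ and $1$. For $c\in(0,1)$ and $0\le a\le b\le1$, define
$$\Gamma_c(a,b)=(1-c)K(a)+cK(b)-L\big((1-c)a+cb\big).$$
Call $(a,b,c)$ a *cut* if $\Gamma_c(a,b)=0$ and $\Gamma_c(a',b')\ge0$ whenever $a\le a'\le b'\le b$. We use cuts to divide the problem into bounded pieces.

*Step 1: if $\Gamma_c(a_0,b_0)\le0$, then $[a_0,b_0]$ contains a cut.* By compactness there is a shortest interval $[a,b]\subseteq[a_0,b_0]$ with $\Gamma_c(a,b)\le0$. If $a<b$, minimality and continuity show that it is a cut. If $a=b$, this follows from $L\le K$.

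*Step 2: cuts at all scales.* Suppose that $\xi_+\ge0$, so (T₊) holds. Put $c=1/(2\lambda)$. For $\varepsilon\in(0,c)$ let $s=(1-c)\varepsilon+c$, so that $\lambda s<1$. For small $t$, (T₊) gives $L(st)\ge K(\lambda st)/\lambda$. Moreover,
$$K(u)=uq(t)+\int_0^t(u\wedge v)\,r(v)\,dv\qquad(u\le t).$$
Substituting this, the terms in $q(t)$ cancel and we obtain
$$\Gamma_c(\varepsilon t,t)\le t^2\int_0^1B_\varepsilon(z)\,r(tz)\,dz,\qquad B_\varepsilon(z)=(1-c)(\varepsilon\wedge z)+cz-\big(s\wedge2cz\big).$$
We have $|B_\varepsilon(z)|\le z$ and $\xi_+<1$. By Potter's bound and dominated convergence, the integral divided by $r(t)$ tends to $\int_0^1B_\varepsilon(z)z^{-1-\xi_+}dz$. This limit is negative for small $\varepsilon$, because $B_\varepsilon(z)\to cz-(c\wedge2cz)<0$ on $(0,1)$.

Fix such an $\varepsilon$ and a small $t_0<1/2$, and let $t_j=t_0(\varepsilon/2)^j$. By Step 1, we can choose one cut in each of the disjoint intervals $[\varepsilon t_j,t_j]$. If instead $\xi_+<0$, use only the cut $(0,0,1/2)$ at this end.

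Treat the other end in the same way, using $-X$ and $-Y$. A cut $(a,b,c)$ for this pair is a cut $(1-b,1-a,1-c)$ for $X$ and $Y$. List all the chosen cuts from left to right as $(a_k,b_k,c_k)$, where $k$ runs over an interval of integers. There is $c_*>0$ such that $c_k\in[c_*,1-c_*]$ for all $k$.

*Step 3: the pieces.* Put
$$w_k=\mathbf 1_{(0,a_k]}+c_k\mathbf 1_{(a_k,b_k]},\qquad s_k=\int w_k,\qquad v_k=w_{k+1}-w_k.$$
The cut property gives $\int w_kq=L(s_k)$. The functions $v_k$ sum to $1$ on $(0,1)$. Each $v_k$ takes values in $[c_*,1]$ on $J_k=(a_k,b_{k+1})$ and vanishes almost everywhere outside it.

Let $H_k$ be the law of $q(V)$, where $V$ has density proportional to $v_k$, and let $G_k=G_{(s_k,s_{k+1})}$. Then $F$ and $G$ are the mixtures of the $H_k$ and the $G_k$, with the same weights $s_{k+1}-s_k$. Furthermore,
$$L(s_k)+\int_0^uv_kq-L\Big(s_k+\int_0^uv_k\Big)=\begin{cases}\Gamma_{c_k}(u,b_k),&a_k\le u\le b_k,\\ K(u)-L(u),&b_k\le u\le a_{k+1},\\ \Gamma_{c_{k+1}}(a_{k+1},u),&a_{k+1}\le u\le b_{k+1}.\end{cases}$$
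This expression is non-negative and vanishes at $u=b_{k+1}$. Hence $G_k\le_{\rm cx}H_k$.

*Step 4: the pieces are uniformly thick.* On any subinterval of the support of $H_k$, its conditional density is at least $c_*$ times that of $F$. Therefore $\theta(H_k)\ge c_*\theta(F_{J_k})$.

If $J_k$ joins two cuts near $0$, then $b_{k+1}/a_k\le2/\varepsilon^2$. By uniform convergence and continuity, $\sup r/\inf r$ on $J_k$ is bounded independently of $k$. The density of $F$ at $q(u)$ is $1/r(u)$, so Proposition 1(ii) gives a uniform positive lower bound on $\theta(F_{J_k})$. The same holds near $1$.

One range $J_k$ remains, namely the one containing $1/2$. It reaches an end of $(0,1)$ only if the corresponding $\xi_\pm$ is negative, so $r$ is integrable on it. It suffices to show that each half of every range $J\subseteq J_k$ carries a fixed fraction $\eta>0$ of $\int_Jr$, since then $\theta(F_{J_k})\ge\eta/2$.

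Suppose that $\xi_+<0$ and $J=(s,t)$ with $t$ small. Each half of $J$ contains an interval of length $(t-s)/4$ inside $[t/4,t]$. The integral of $r$ over each half is therefore at least a constant times $(t-s)r(t)$. On the other hand, $\int_Jr$ is at most a constant times $(t-s)r(t)$. This follows from uniform convergence if $s\ge t/2$, and from Karamata's theorem otherwise. The other end is symmetric.

Every other $J$ either stays in a fixed compact subset of $(0,1)$ or has length bounded below. For these ranges the claim holds because $r$ is continuous, positive and integrable on $J_k$.

Thus $\theta_0=\inf_k\theta(H_k)>0$. For $n\ge25/\theta_0$, Theorem 3 represents every $G_k$ as the law of an average of $n$ copies of $H_k$. Now apply (3).

(ii) Let $Y$ have the law of $\frac1n\sum_iX_i$ with $X_i\sim F$. Then $Y\le_{\rm cx}X$ by (1). Since $\xi_-<0$, the lower endpoint $x_0$ of $F$ is finite, and $\sum_i(X_i-x_0)\ge X_1-x_0$. By Karamata's theorem, $q-x_0$ is regularly varying at $0$ with index $-\xi_+$. Choose $\lambda$ with $\lambda^{\xi_+}>n$. For small $\alpha$,
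$$\mathrm{VaR}_\alpha(Y)-x_0\ge\frac{q(\alpha)-x_0}{n}\ge q(\lambda\alpha)-x_0,$$
which is (T₊). ∎

## References

Arieli, I., Babichenko, Y., Smorodinsky, R. and Yamashita, T. (2023). Optimal persuasion via bi-pooling. *Theoretical Economics*, 18, 15–36.

Astels, S. (2000). Cantor sets and numbers with restricted partial quotients. *Transactions of the American Mathematical Society*, 352, 133–170.

Bernard, C., Jiang, X. and Wang, R. (2014). Risk aggregation with dependence uncertainty. *Insurance: Mathematics and Economics*, 54, 93–108.

Beurling, A. and Ahlfors, L. (1956). The boundary correspondence under quasiconformal mappings. *Acta Mathematica*, 96, 125–142.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Blanchet, J., Lam, H., Liu, Y. and Wang, R. (2025). Convolution bounds on quantile aggregation. *Operations Research*; arXiv:2007.09320.

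Chaudhary, P. and Khandelwal, K. (2026). Sums of two dependent uniform random variables: a characterization by joint tail bounds. arXiv:2610.24197.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika*, 91, 893–912.

Embrechts, P., Liu, H. and Wang, R. (2018). Quantile-based risk sharing. *Operations Research*, 66, 936–949.

Kalton, N. J. and Sukochev, F. A. (2008). Symmetric norms and spaces of operators. *Journal für die reine und angewandte Mathematik*, 621, 81–121.

Kleiner, A., Moldovanu, B. and Strack, P. (2021). Extreme points and majorization: economic applications. *Econometrica*, 89, 1557–1593.

Liu, P., Liu, Y. and Teng, H. (2025). Extended convolution bounds on the Fréchet problem: robust risk aggregation and risk sharing. arXiv:2511.21929.

Mao, T., Wang, B. and Wang, R. (2019). Sums of standard uniform random variables. *Journal of Applied Probability*, 56, 918–936.

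Mao, T. and Wang, R. (2015). On aggregation sets and lower-convex sets. *Journal of Multivariate Analysis*, 138, 170–181.

Newhouse, S. (1979). The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms. *Publications Mathématiques de l'IHÉS*, 50, 101–151.

Pesenti, S. M., Wang, Q. and Wang, R. (2025). Optimizing distortion riskmetrics with distributional uncertainty. *Mathematical Programming*.

Puccetti, G., Wang, B. and Wang, R. (2013). Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. *Insurance: Mathematics and Economics*, 53, 821–828.

Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102, 1344–1360.

Wang, B. and Wang, R. (2016). Joint mixability. *Mathematics of Operations Research*, 41, 808–826.

Wang, R. (2015). Current open questions in complete mixability. *Probability Surveys*, 12, 13–32.

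Wang, R., Bignozzi, V. and Tsanakas, A. (2015). How superadditive can a risk measure be? *SIAM Journal on Financial Mathematics*, 6, 776–803.

## Appendices

### A Proof of Proposition 1

(i) Let $\theta=\theta(F)>0$ and $q=q_F$. If $q$ jumped at $u$, the ranges $(u-\varepsilon^2,u+\varepsilon)$ would violate Definition 1 for small $\varepsilon$. If $q$ had a maximal interval of constancy, a slight extension of that interval on one side would also violate it. So $q$ is continuous and strictly decreasing. Thus $F$ is atomless, its support is a compact interval, and the laws $F_J$ are its conditional laws on subintervals.

Translate such a subinterval to $[0,l]$. Its conditional mean is at least $\theta l$, so $[\theta l/2,l]$ carries at least the fraction $\theta/2$ of its mass. Iterate this $k$ times, where $(1-\theta/2)^k\le1/2$. The right half then carries at least the fraction $(\theta/2)^k$, and by symmetry so does the left half.

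Conversely, if both halves always carry the fraction $c$, then $\theta(F)\ge c/2$.

(ii) Rescale a subinterval to $[0,1]$, where the density $f$ takes values in some interval $[a,Ra]$. With $x_0=1/(1+\sqrt R)$,
$$\int_0^1(x-x_0)f(x)\,dx\ge\tfrac a2\big[(1-x_0)^2-Rx_0^2\big]=0.$$
The conditional mean is therefore at least $x_0$, and by symmetry at most $1-x_0$. ∎

### B Proof of Proposition 2

Fix $J=(s,t)$. Let $q_G$ equal $\sum_iq_i$ outside $J$ and $\sum_im_i(J)$ on $J$, almost everywhere. Then $G\in\mathcal C$. Hence there are $X_i\sim F_i$ and a uniform $U$ with $\sum_iX_i=q_G(U)$.

For $v\in\{s,t\}$ we have $E[X_i\mathbf 1_{\{U<v\}}]\le\int_0^vq_i$. Summing over $i$ gives an equality, so each of these inequalities is an equality. For $0<v<1$, this forces
$$\{X_i>q_i(v)\}\subseteq\{U<v\}\subseteq\{X_i\ge q_i(v)\}\quad\text{almost surely}.$$
Thus $X_i$ on $\{U<v\}$ is distributed as $q_i$ on $(0,v)$. The same is trivially true for $v\in\{0,1\}$. By subtraction, $X_i$ has conditional law $F_{i,J}$ given $U\in J$.

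On this event the sum equals $\sum_jm_j(J)$. If $t<1$, it follows that
$$q_i(s+)\le\sum_jm_j(J)-\sum_{j\ne i}q_j(t-).$$
Taking $s=0$ shows that $F_i$ is bounded above, and symmetrically it is bounded below. The displayed inequality then holds for every range. Together with its mirror image, it gives the assertion. ∎

### C Proofs of Corollaries 1 and 2

For Corollary 1, necessity follows from (1). Conversely, Theorem 2 gives a random vector with marginals $F_i$ whose sum has law $G$. Use the independent uniform variable to sample from the conditional law of this vector given that its sum equals $X$. ∎

For Corollary 2 we use the pooling argument of Pesenti et al. (2025). Since $h\le h^*$ and $\rho_{h^*}$ is subadditive, $\rho_h(G)\le\sum_i\rho_{h^*}(F_i)$ for all $G\in\mathcal D$.

Define $G$ by averaging $\sum_iq_i$ over each component of the open set $\{h<h^*\}$. Then $G\in\mathcal C=\mathcal D$. The survival function of $G$ takes no value in that open set, so $\rho_h(G)=\rho_{h^*}(G)$. Since $h^*$ is affine on each component, $\rho_{h^*}(G)=\sum_i\rho_{h^*}(F_i)$.

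The formula for the minimum follows by changing the signs of all risks and replacing $h(u)$ with $1-h(1-u)$. ∎
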